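\documentclass[a4paper,10pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\cH{\mathcal{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Uniformly most powerful quantum tests without symmetry: Existence conditions and lower bounds for a simple null hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kumagai and Hayashi derived optimal tests for quantum Gaussian states from group symmetry, and asked when optimal quantum tests exist without it.
We answer this question for uniformly most powerful (UMP) tests of a simple faithful null hypothesis.
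On a separable Hilbert space, UMP tests exist at all levels if and only if the states have an explicit block form, a quantum version of the monotone likelihood ratio.
For faithful states in finite dimension and at least two alternatives, UMP tests at one level for infinitely many sample sizes $n$ force a commutative exponential family.
Otherwise, for large $n$, every test exceeds the optimal type II error by a factor $e^{c\sqrt n}$ at some alternative, and by $e^{cn}$ for a non-commutative exponential family.
Along an analytic curve of such states, the best local exponent of a single sequence of tests is given by the SLD Fisher information rather than the Kubo-Mori one.
For the mean parameter of a quantum Gaussian state with known number parameter $N>0$, no UMP test exists at any level or sample size, even if the phase is known, and we determine the best exponent of a single test.
\end{abstract}

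%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An experimenter who checks a source of quantum states usually knows the reference state, but not the size of the deviation to be detected.
The alternative hypothesis is then composite, and the ideal solution is a uniformly most powerful (UMP) test, that is, one measurement which is optimal against every alternative.
For a single alternative the theory is well developed.
The quantum Neyman-Pearson lemma \cite{Hel,Hol} gives the optimal test, and Stein's lemma \cite{HP,ON} and its refinements \cite{TH,Li,GW} give its performance for many copies.

In classical statistics, it is known exactly when the ideal solution exists.
A monotone likelihood ratio (MLR) yields UMP tests at all levels \cite{KR}, and Pfanzagl proved the converse \cite{Pf1}.
He also showed that UMP tests at one level for all sample sizes characterize one-parameter exponential families \cite{Pf2}.
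Even when no UMP test exists, Hoeffding's test on a finite sample space attains the optimal exponent against all alternatives at once \cite{Hoe}.

In the quantum case, Kumagai and Hayashi \cite{KH} constructed optimal $\chi^2$, $t$ and $F$ tests for quantum Gaussian states.
Whenever their states do not commute, they adopt a min-max criterion and use group symmetry to reach a commutative problem.
For their test of the mean parameter, they showed that a UMP test fails to exist for one particular choice of the constants.
They closed by asking for existence conditions and constructions of optimal tests without symmetry.
The recent asymptotic theory of Karmakar, Lahiry and Yamagata \cite{KLY} also notes that UMP tests need not exist, and works with the min-max criterion.

In this paper, we determine how far one can go without symmetry when the null hypothesis is a single faithful state.
There are three results, which Table 1 compares with the classical theory.
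The first is a necessary and sufficient condition for UMP tests at all levels, together with their construction (Theorem \ref{thmA}).
It holds on any separable Hilbert space and for any set of alternatives.
Non-commutativity is allowed, but only inside blocks on which all the states lie in the span of two operators.

The second result concerns many copies of faithful states in finite dimension and a single level (Theorem \ref{thmB}).
Two alternatives already force a commutative exponential family, and we bound the loss from below in all other cases.
The family $\exp(\log\rho+tH-\psi(t))$ is the natural candidate for a quantum extension of the classical theory.
When $H$ does not commute with $\rho$, it turns out to lose a factor exponential in the sample size.

The third result is a lower bound on the type II error along an analytic curve of alternatives, valid for every sample size (Theorem \ref{thmC}).
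Its leading constant is optimal for faithful finite-dimensional families and for the mean parameter of quantum Gaussian states.
As applications, the non-existence example of \cite{KH} extends to all values of the constants and to a known phase.
Moreover, among problems for the Gaussian family of \cite{KH} with a simple null hypothesis and a composite alternative, only the one-sided $\chi^2$ problems have UMP tests at all levels.

\begin{table}[htb]
\begin{center}
\small
\begin{tabular}{|l||c|c|}\hline
Requirement & Classical & Quantum \\ \hline\hline
UMP at all levels & MLR & quantum MLR (Section \ref{sA})\\ \hline
UMP at one level, all $n$ & exponential family & commutative exp.\ family (Section \ref{sB})\\ \hline
Loss in an exponential family & none & $e^{cn}$ if non-commutative (Section \ref{sB})\\ \hline
Local exponent of one test & Fisher information & SLD Fisher information (Section \ref{sC})\\ \hline
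UMP for a Gaussian mean & one-sided $z$ test & none, even with known phase (Section \ref{sG})\\ \hline
\end{tabular}
\end{center}
\caption{Classical facts and the results of this paper. The three middle rows concern faithful states in finite dimension.}
\end{table}

The closest quantum results concern error exponents.
The worst-case exponent for a composite alternative can be smaller than all pairwise exponents \cite{BBH,MSW}.
Mosonyi, Szil\'agyi and Weiner \cite{MSW} showed this with the operator geometric mean, and the method was developed in \cite{FMVW}.
We use their idea in subsection \ref{sB3}.
Our addition is to apply it to two \emph{different} powers of the alternatives, which the universal typical subspace of \cite{JHHH} permits.
Whether one sequence of tests attains Stein's exponent against all states is the subject of \cite{FVK}; see also \cite[Section 4.5]{MU}.
We claim no priority on that question.
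Our bounds apply even to tests designed for two prescribed alternatives or one prescribed curve.
In estimation, the gap between the SLD and Kubo-Mori informations was studied through large deviations by Hayashi \cite{Hay}.
There the SLD bound needs a strong consistency condition on the estimators, whereas our tests are subject only to the level.

Section 2 collects the formulation and the known facts that we use.
Sections \ref{sA}, \ref{sB} and \ref{sC} contain the three results in the above order.
Section \ref{sG} applies them to quantum Gaussian states, and section 7 concludes.
Two technical lemmas are proved in the appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Quantum hypothesis testing}

\subsection{Formulation and Neyman-Pearson tests}

Let $\cH$ be a separable Hilbert space. A state is called faithful if its kernel is zero.
A \textbf{test} is an operator $0\le T\le I$, which represents rejection of the null hypothesis $H_0$.
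It has level $\alpha$ if $\Tr\rho T\le\alpha$ for every state $\rho$ in $H_0$. Levels are always taken in $(0,1)$.
The type II error at an alternative $\sigma$ is $\beta_T(\sigma):=\Tr\sigma(I-T)$, and $\beta^*(\sigma)$ denotes its minimum over tests with level $\alpha$.
A test with level $\alpha$ is a \textbf{UMP test} if $\beta_T(\sigma)=\beta^*(\sigma)$ for all alternatives.
For a simple null hypothesis $\rho$, we may mix a UMP test with $I$ and assume $\Tr\rho T=\alpha$.

Let $X$ be a self-adjoint trace class operator.
We call a test \textbf{optimal for $X$} if it maximizes $\Tr XT$ over all tests.
In terms of spectral projections, this means
\begin{equation}\label{opt}
\{X>0\}\le T\le\{X\ge0\}.
\end{equation}
Such a test commutes with $X$, and it is unique if $\ker X=0$.
If it commutes with a projection $\Pi$, then $T\Pi$ is optimal for the compression of $X$ to the range of $\Pi$, since otherwise we could improve that block of $T$.

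The Neyman-Pearson lemma \cite{Hel,Hol} states the following.
If $\rho,\sigma$ are positive trace class operators and $0<m<\Tr\rho$, then $\Tr\sigma T$ attains its maximum on the tests with $\Tr\rho T=m$, and there is $c\ge0$ such that every maximizer is optimal for $\sigma-c\rho$.
Conversely, a test that is optimal for $\sigma-c\rho$ with $c\ge0$ and satisfies $\Tr\rho T=m$ maximizes $\Tr\sigma T$ under $\Tr\rho T\le m$.
We also use that the set of tests is weak $*$ sequentially compact \cite[Appendix]{KH}.

\subsection{Asymptotics for simple hypotheses}

Let $\rho\ne\sigma$ be faithful states in finite dimension. Put $D:=\Tr\rho(\log\rho-\log\sigma)$ and $V:=\Tr\rho(\log\rho-\log\sigma-D)^2>0$.
For the null hypothesis $\rho^{\otimes n}$ and each level $\alpha$, it is known \cite{TH,Li} that
\begin{equation}\label{second}
-\log\beta^*(\sigma^{\otimes n})=nD+\sqrt{nV}\,\Phi^{-1}(\alpha)+O(\log n),
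\end{equation}
where $\Phi$ is the standard normal distribution function.
This contains the strong converse \cite{ON}.
That is, if $0\le S_n\le I$ and $\liminf_n\Tr\rho^{\otimes n}S_n>0$, then every positive definite matrix $G$ satisfies
\begin{equation}\label{strong}
\log\Tr G^{\otimes n}S_n\ge n\Tr\rho(\log G-\log\rho)-o(n).
\end{equation}
Indeed, we apply (\ref{second}) to $\sigma=G/\Tr G$, the case $\sigma=\rho$ being trivial.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{UMP tests at all levels}\label{sA}

\subsection{Quantum monotone likelihood ratio}

Let $\rho$ be a faithful state on $\cH$, and let $\{\sigma_\theta\}_{\theta\in\Theta}$ be any non-empty family of states. We study the problem
\[
H_0:\rho\quad\text{vs.}\quad H_1:\{\sigma_\theta\}_{\theta\in\Theta}.\eqno{(\textrm{H-U})}
\]
We say that (H-U) has a \textbf{quantum monotone likelihood ratio} if there are an orthogonal decomposition $\cH=\bigoplus_j\cH_j$ into non-zero subspaces indexed by a totally ordered set, positive trace class operators $\rho_j,B_j$ on $\cH_j$, and functions $a_j,v_j:\Theta\to[0,\infty)$ such that
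\begin{gather}
\rho=\bigoplus_j\rho_j,\qquad
\sigma_\theta=\bigoplus_j\bigl(a_j(\theta)\rho_j+v_j(\theta)B_j\bigr),\label{mlr1}\\
B_j\le\rho_j\quad\text{and}\quad a_j(\theta)+v_j(\theta)\le a_{j'}(\theta)\qquad\text{whenever }j<j'.\label{mlr2}
\end{gather}
The operators $B_j$ and $\rho_j$ need not commute.
If they do, the likelihood ratio is $a_j+v_jb$ with an eigenvalue $b$ of $B_j\rho_j^{-1}$.
It is then non-decreasing in the lexicographic order of $(j,b)$, which is the classical condition.

\begin{thm}\label{thmA}
The problem $(\mathrm{H}\textrm{-}\mathrm{U})$ has a UMP test at every level if and only if it has a quantum monotone likelihood ratio.
\end{thm}

For an irreducible family, the condition takes the following form.

\begin{prp}\label{irr}
Assume that $0$ and $I$ are the only projections commuting with $\rho$ and all $\sigma_\theta$.
Then $(\mathrm{H}\textrm{-}\mathrm{U})$ has a UMP test at every level if and only if $\sigma_\theta=\rho+v(\theta)A$ with a fixed operator $A$ and $v(\theta)\ge0$.
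\end{prp}

\begin{proof}
There can be only one block in (\ref{mlr1}), and taking the trace gives the claim with $A=B-(\Tr B)\rho$.
Conversely, a test maximizing $\Tr AT$ under $\Tr\rho T=\alpha$ is UMP.
\end{proof}

\subsection{Construction of UMP tests}

\begin{proof}[Proof of sufficiency in Theorem \ref{thmA}]
Put $m_j:=\sum_{j'>j}\Tr\rho_{j'}$. The intervals $(m_j,m_j+\Tr\rho_j)$ are disjoint and have total length one.

Suppose that $\alpha$ lies in the $j$-th interval.
Choose $x\ge0$ and a test $T_j$ on $\cH_j$ which is optimal for $B_j-x\rho_j$ and satisfies $\Tr\rho_jT_j=\alpha-m_j$.
If $j$ is not the largest index, then $x\le1$, because $B_j\le\rho_j$ and $T_j\ne0$.
Let $T$ be $T_j$ on $\cH_j$, the identity on the higher blocks and zero on the lower blocks. Put $c(\theta):=a_j(\theta)+xv_j(\theta)$.

Suppose instead that $\alpha$ lies in none of the intervals.
Let $T$ be the projection onto the blocks whose intervals are contained in $(0,\alpha)$, and let $c(\theta)$ be the infimum of $a_j(\theta)$ over these blocks.

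In both cases $\Tr\rho T=\alpha$, and (\ref{mlr2}) shows that $T$ is optimal for $\sigma_\theta-c(\theta)\rho$ for every $\theta$.
Hence $T$ is UMP.
\end{proof}

\subsection{Necessity of the condition}

Assume that UMP tests exist at all levels.
Choose a sequence $\sigma_1,\sigma_2,\ldots$ in the family, with repetitions allowed, which is dense in it in the trace norm. Put
\[
\bar\sigma:=\sum_{k\ge1}2^{-k}\sigma_k,\qquad X(s):=\bar\sigma-s\rho\quad(s\ge0).
\]
The first lemma matches the Neyman-Pearson thresholds of the alternatives. It is proved in the appendix.

\begin{lem}\label{curve}
There are continuous non-decreasing functions $c_k:[0,\infty)\to[0,\infty)$ with $\sum_k2^{-k}c_k(s)=s$ such that every test optimal for $X(s)$ is optimal for all the operators $X_k(s):=\sigma_k-c_k(s)\rho$.
\end{lem}

We regard $c(s):=(c_k(s))_k$ as a curve. For $s\ne t$, its \emph{chord} $\ell_{s,t}$ is the affine function which agrees with $c$ at $s$ and $t$.
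We call $s>0$ \emph{regular} if $\ker X(s)=0$, and then write $P_s:=\{X(s)>0\}$.
The subspaces $\rho^{1/2}\ker X(s)$ are mutually orthogonal, so all but countably many $s$ are regular.
When regular points $u$ tend to $s$, every weak $*$ limit point of $P_u$ is optimal for $X(s)$.
In particular, $P_u\to P_s$ if $s$ is regular.

The next lemma is the key step. It says that the tests are nested, as they are classically, whenever the curve bends between them.

\begin{lem}\label{nest}
If $t<r$ are regular and $c$ is not affine on $[t,r]$, then $P_r\le P_t$.
\end{lem}

\begin{proof}
We first show the following claim.
\emph{If $s\ne t$ are regular and $c(u)\ne\ell_{s,t}(u)$ for points $u$ arbitrarily close to $s$, then $P_s$ and $P_t$ commute.}

By continuity, we may take these points $u$ regular.
For such a $u$, choose a coordinate $k$ at which $c(u)$ and $\ell_{s,t}(u)$ differ, and write the $k$-th coordinate of $\ell_{s,t}(x)$ as $\lambda x+\mu$.
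The operator $M:=\sigma_k-\lambda\bar\sigma-\mu\rho$ satisfies
\[
M=X_k(x)-\lambda X(x)+(c_k(x)-\lambda x-\mu)\rho .
\]
Since $P_x$ commutes with $X_k(x)$ and $X(x)$, we get $[M,P_x]=(c_k(x)-\lambda x-\mu)[\rho,P_x]$ for every regular $x$.
Thus $M$ commutes with $P_s$ and $P_t$, and so $\Tr[M,P_u][P_s,P_t]=0$.
Since $[M,P_u]$ is $[\rho,P_u]$ times a non-zero number, $\Tr[\rho,P_u][P_s,P_t]=0$.
We let $u\to s$ and use $[X(t),P_s]=(s-t)[\rho,P_s]$ to obtain
\[
0=\Tr X(t)[P_s,[P_s,P_t]]=\Tr X(t)(P_t-\tilde P),
\]
where $\tilde P:=P_sP_tP_s+(I-P_s)P_t(I-P_s)$.
Hence the test $\tilde P$ is optimal for $X(t)$. By uniqueness $\tilde P=P_t$, which proves the claim.

Next, if $t<r$ and $P_t,P_r$ commute, then $P_r\le P_t$.
Otherwise, a unit vector $\xi$ in the range of $P_r(I-P_t)$ would satisfy $\langle\xi,X(r)\xi\rangle>0\ge\langle\xi,X(t)\xi\rangle$, although $X(r)\le X(t)$.

Now let $t<r$ be as in the lemma.
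If $c$ differs from $\ell_{t,r}$ arbitrarily close to $t$ or to $r$, the claim finishes the proof.
Otherwise $c=\ell_{t,r}$ near both points. Choose a regular $u\in(t,r)$ with $c(u)\ne\ell_{t,r}(u)$.
The chord $\ell_{r,u}$ agrees with $\ell_{t,r}$ only at $r$, and $\ell_{t,u}$ does so only at $t$.
Therefore the claim applies to the pairs $(r,u)$ and $(t,u)$, and $P_r\le P_u\le P_t$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thmA}]
\emph{Step 1: reducing projections.}
Let $F$ be the set of $s>0$ such that $c$ is not affine in any neighborhood of $s$.
For $s\in F$, let $E_s$ be the supremum of the projections $P_r$ over regular $r>s$.
Lemma \ref{nest} gives $P_r\le E_s\le P_t$ for regular $t<s<r$.
Taking weak $*$ limit points as $r\downarrow s$ and $t\uparrow s$, we see that $E_s$ satisfies (\ref{opt}) for $X(s)$.
Hence it commutes with $X(s)$ and all $X_k(s)$.

For regular $r>s$, the projection $P_r$ commutes with $E_s$ and $X(r)$, and therefore with $[E_s,X(r)]=(s-r)[E_s,\rho]$.
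Their supremum $E_s$ then commutes with $[E_s,\rho]$ as well.
Since $[E,[E,[E,\rho]]]=[E,\rho]$ for every projection $E$, we conclude that $E_s$ commutes with $\rho$, and hence with every $\sigma_k$.

\emph{Step 2: the blocks.}
The projections $E_s$ decrease in $s$, and they preserve the eigenspaces of $\rho$, which are finite-dimensional and span $\cH$.
Thus $\cH$ is the orthogonal sum of the joint eigenspaces
\[
\cH_j:=\{\xi\mid E_s\xi=\xi\ (s\in j),\ \ E_s\xi=0\ (s\in F\setminus j)\},
\]
where $j$ runs over the initial segments of $F$.
We keep the non-zero ones and order them by inclusion of $j$. They reduce $\rho$ and all $\sigma_k$.

Fix $j$ and restrict all operators to $\cH_j$.
Put $l=l_j:=\sup j$ and $r=r_j:=\inf(F\setminus j)$, where $\sup\emptyset=0$ and $\inf\emptyset=\infty$.
The operators $X(s)$ and $X_k(s)$ are non-negative for $s\in j$ and non-positive for $s\in F\setminus j$.
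Hence $l<\infty$, and continuity and $c(0)=0$ give
\begin{equation}\label{ends}
X(l),\,X_k(l)\ge0,\qquad\qquad X(r),\,X_k(r)\le0\quad\text{if }r<\infty.
\end{equation}
If $l=r$, then $\sigma_k=c_k(l)\rho$ on $\cH_j$, and we take $a_j=c_k(l)$, $v_j=0$ and $B_j=0$.

\emph{Step 3: linearity inside a block.}
Let $l<r$. Since $(l,r)$ does not meet $F$, we have $c_k(s)=c_k(l)+(s-l)w_k$ there, with $w_k\ge0$.
The operator $M:=X_k(s)-w_kX(s)$ is independent of $s$ in this interval, and commutes with $P_s$ for all regular $s\in(l,r)$.
We show $M=0$.

Otherwise $M$ has an eigenvalue $\gamma\ne0$, whose eigenspace is finite-dimensional.
Let $Y(s)$ be the compression of $X(s)$ to this eigenspace.
It is an affine matrix function with negative definite slope, and the compression of $X_k(s)$ is $w_kY(s)+\gamma$.
For regular $s\in(l,r)$, the restriction of $P_s$ is optimal for both compressions. Therefore
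\begin{equation}\label{signs}
Y(s)<0\ \Rightarrow\ w_kY(s)+\gamma\le0,\qquad
Y(s)>0\ \Rightarrow\ w_kY(s)+\gamma\ge0 .
\end{equation}
Suppose $\gamma>0$. If $r<\infty$, then $Y(r)<0$ by (\ref{ends}). If $r=\infty$, then $Y(s)<0$ for large $s$.
As $Y(l)\ge0$, the largest eigenvalue of $Y(s)$ vanishes at some $s_0\in[l,r)$.
Letting $s\downarrow s_0$ in (\ref{signs}) gives $\gamma\le0$, a contradiction.
Suppose $\gamma<0$. Then $Y(l)>0$ by (\ref{ends}), and the least eigenvalue of $Y(s)$ vanishes at some finite $s_0\in(l,r]$.
Letting $s\uparrow s_0$ gives $\gamma\ge0$, again a contradiction.

Thus $\sigma_k=c_k(l)\rho+w_kX(l)$ on $\cH_j$, and we take $a_j=c_k(l)$.
If $r<\infty$, we take $B_j=X(l)/(r-l)$ and $v_j=(r-l)w_k$. Then $0\le B_j\le\rho_j$ by (\ref{ends}), and $a_j+v_j=c_k(r)$.
If $r=\infty$, then $j$ is the largest index, and we take $B_j=X(l)$ and $v_j=w_k$.
Since $r_j\le l_{j'}$ for $j<j'$, the conditions (\ref{mlr1}) and (\ref{mlr2}) hold for every $\sigma_k$, with $B_j$ independent of $k$.

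Finally, replace $v_j$ by $0$ whenever $B_j=0$.
Taking traces shows that, for each $j$, the coefficients $a_j,v_j$ are bounded uniformly in $k$.
Each $\sigma_\theta$ is a trace norm limit of states $\sigma_k$, so a diagonal subsequence provides coefficients for $\sigma_\theta$ satisfying (\ref{mlr1}) and (\ref{mlr2}).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{UMP tests at a single level}\label{sB}

\subsection{Lower bounds for two alternatives}

In this section $d:=\dim\cH$ is finite, and $\rho,\sigma_1,\sigma_2$ are three distinct faithful states.
We fix a level $\alpha$ and study the problem
\[
H_0:\rho^{\otimes n}\quad\text{vs.}\quad H_1:\{\sigma_1^{\otimes n},\sigma_2^{\otimes n}\}.\eqno{(\textrm{H-T})}
\]
The loss caused by not knowing the alternative is
\[
\delta_n:=\min_T\max_{i=1,2}\log\frac{\beta_T(\sigma_i^{\otimes n})}{\beta^*(\sigma_i^{\otimes n})}\ge0,
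\]
where $T$ runs over the tests with level $\alpha$. A UMP test exists exactly when $\delta_n=0$.
We say that the states satisfy \textbf{condition (E)} if there are a self-adjoint $H$ and numbers $t_1,t_2>0$ and $\psi_1,\psi_2\in\R$ with
\begin{equation}\label{E}
\sigma_i=\exp(\log\rho+t_iH-\psi_i)\qquad(i=1,2).
\end{equation}

\begin{thm}\label{thmB}
For the problem $(\mathrm{H}\textrm{-}\mathrm{T})$, the following hold at every level.
\begin{enumerate}
\item[\rm(a)] If {\rm(E)} holds and $[\rho,H]=0$, then $\delta_n=0$ for all $n$.
\item[\rm(b)] If {\rm(E)} fails, then $\liminf_n\delta_n/\sqrt n>0$.
\item[\rm(c)] If {\rm(E)} holds and $[\rho,H]\ne0$, then $\liminf_n\delta_n/n>0$.
\end{enumerate}
\end{thm}

Part (a) is the classical theorem \cite{KR}: one measures $H$ on each copy and rejects for large values of the sum.
Parts (b) and (c) are proved in the next two subsections.
They give a quantum version of Pfanzagl's theorem.

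\begin{prp}\label{pf}
Let $\rho$ be a faithful state in finite dimension, and let $\{\sigma_\theta\}$ be a set of at least two faithful states, all different from $\rho$.
For testing $\rho^{\otimes n}$ against $\{\sigma_\theta^{\otimes n}\}$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] At some level, a UMP test exists for infinitely many $n$.
\item[\rm(ii)] At every level, a UMP test exists for every $n$.
\item[\rm(iii)] $\sigma_\theta=\rho e^{t(\theta)H}/\Tr\rho e^{t(\theta)H}$, where $t(\theta)>0$ and $H$ is self-adjoint and commutes with $\rho$.
\end{enumerate}
\end{prp}

\begin{proof}
Assume (i), fix one alternative $\sigma_1$, and put $H:=\log\sigma_1-\log\rho$.
Parts (b) and (c), applied to $\sigma_1$ and each other alternative, give (iii).
The test described for (a) shows that (iii) implies (ii), and (ii) implies (i) trivially.
\end{proof}

\begin{rem}
The orders in Theorem \ref{thmB} cannot be raised in general. We always have $\delta_n=O(n)$ by (\ref{second}).
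For commuting states, let $D_i,V_i$ be the constants in (\ref{second}) for $\sigma_i$, and accept $H_0$ when the log-likelihood ratio of $\rho^{\otimes n}$ to $\sigma_i^{\otimes n}$ is at least $nD_i-\sqrt{2nV_i/\alpha}$ for both $i$.
This test has level $\alpha$ by Chebyshev's inequality, and it shows $\delta_n=O(\sqrt n)$.
Faithfulness cannot simply be dropped either. For three distinct pure states and large $n$, the projection onto the span of the two alternatives has level $\alpha$ and power one.
\end{rem}

\begin{rem}
No fixed finite number of sample sizes suffices in Proposition \ref{pf}, even on $\C^4$.
Given $n_0$, choose $q>1$ with $q^{2n_0}\le2$, and non-commuting faithful qubit states with $q^{-1}\omega\le\omega'\le q\omega$. Put
\[
\rho=\diag(\tfrac12,\tfrac12)\otimes\omega,\qquad\sigma_p=\diag(1-p,p)\otimes\omega'\qquad(\tfrac23\le p<1).
\]
For $n\le n_0$, let $\cH_j$ be the subspace on which exactly $j$ of the first factors take their second value.
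There $\rho_j=2^{-n}I\otimes\omega^{\otimes n}$, and $\sigma_p^{\otimes n}$ equals $b_j\tau_j$, where $\tau_j=2^{-n}I\otimes\omega'^{\otimes n}$ and $b_j=2^np^j(1-p)^{n-j}$.
Since $b_{j+1}\ge2b_j$, the conditions (\ref{mlr1}) and (\ref{mlr2}) hold with
\[
B_j=\frac{\tau_j-q^{-n}\rho_j}{q^n-q^{-n}},\qquad a_j=q^{-n}b_j,\qquad v_j=(q^n-q^{-n})b_j.
\]
Hence this non-commutative family has UMP tests at all levels for all $n\le n_0$.
\end{rem}

\subsection{The case that condition (E) fails}

We show that a test attaining the second order term of (\ref{second}) determines $\log\rho-\log\sigma$ up to a positive factor and an additive constant.
We work with the relative modular operator, whose use in hypothesis testing is standard \cite{JOPS}.

\begin{proof}[Proof of Theorem \ref{thmB} (b)]
Suppose $\delta_n=o(\sqrt n)$ along a subsequence, to which we restrict. We derive (E).
Let $T_n$ attain $\delta_n$, and put $S_n:=I-T_n$ and $z:=\Phi^{-1}(\alpha)$.
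Let $D_i,V_i$ be the constants in (\ref{second}) for $\sigma_i$.

On the Hilbert space of matrices with $\langle A,B\rangle=\Tr A^*B$, define
\[
\Omega:=\rho^{1/2},\qquad\Delta_iA:=\sigma_iA\rho^{-1},\qquad K_i:=\frac{-\log\Delta_i-D_i}{\sqrt{V_i}} .
\]
The operator $K_i$ is self-adjoint, and
\begin{equation}\label{xi}
\xi_i:=K_i\Omega=V_i^{-1/2}(\log\rho-\log\sigma_i-D_i)\rho^{1/2}
\end{equation}
is a unit vector orthogonal to $\Omega$.
Put $\Omega_n:=\Omega^{\otimes n}$ and $Z_{i,n}:=n^{-1/2}\sum_{m=1}^nK_i^{(m)}$, where $K_i^{(m)}$ acts on the $m$-th factor.
Then $\Delta_i^{\otimes n}=\exp(-nD_i-\sqrt{nV_i}Z_{i,n})$, and (\ref{second}) gives
\[
\langle S_n\Omega_n,\Delta_i^{\otimes n}S_n\Omega_n\rangle
=\Tr\sigma_i^{\otimes n}S_n^2\le\beta_{T_n}(\sigma_i^{\otimes n})
\le e^{-nD_i-\sqrt{nV_i}\,z+o(\sqrt n)} .
\]
Let $\Pi_{i,n}:=\{Z_{i,n}\ge z-\varepsilon_n\}$. If $\varepsilon_n\downarrow0$ slowly enough, the last inequality implies
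\[
\|(I-\Pi_{i,n})S_n\Omega_n\|^2\le e^{-\sqrt{nV_i}\,\varepsilon_n+o(\sqrt n)}\to0 .
\]
Consequently $\langle\Pi_{i,n}\Omega_n,S_n\Omega_n\rangle=\Tr\rho^{\otimes n}S_n+o(1)$.
Also $\|S_n\Omega_n\|^2\le\Tr\rho^{\otimes n}S_n$, and $\|\Pi_{i,n}\Omega_n\|^2\to1-\alpha$ by the central limit theorem.
Since $\Tr\rho^{\otimes n}S_n\ge1-\alpha$, we obtain
\[
\|S_n\Omega_n-\Pi_{i,n}\Omega_n\|^2\le1-\alpha-\Tr\rho^{\otimes n}S_n+o(1)\le o(1).
\]
This holds for both $i$, and hence
\begin{equation}\label{close}
\|\Pi_{1,n}\Omega_n-\Pi_{2,n}\Omega_n\|\to0 .
\end{equation}

For $\eta\perp\Omega$, the vector $\eta_n:=n^{-1/2}\sum_m\Omega^{\otimes(m-1)}\otimes\eta\otimes\Omega^{\otimes(n-m)}$ has norm $\|\eta\|$.
Fix $i$, and let $k_1,k_2,\ldots$ be independent random variables with the spectral distribution of $K_i$ in $\Omega$. They have mean $0$ and variance $1$.
Write the orthogonal projection of $\eta$ onto the cyclic subspace of $K_i$ generated by $\Omega$ as $g(K_i)\Omega$.
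Then $\mathrm E[g(k_1)]=0$ and $\mathrm E[\bar g(k_1)k_1]=\langle\eta,\xi_i\rangle$.
The vector $\Pi_{i,n}\Omega_n$ lies in the $n$-th tensor power of this subspace, so
\[
\langle\eta_n,\Pi_{i,n}\Omega_n\rangle
=\mathrm E\Bigl[\frac1{\sqrt n}\sum_m\bar g(k_m)\cdot\mathbf 1\Bigl\{\frac1{\sqrt n}\sum_mk_m\ge z-\varepsilon_n\Bigr\}\Bigr]
\to\langle\eta,\xi_i\rangle\frac{e^{-z^2/2}}{\sqrt{2\pi}} .
\]
The limit follows from the multivariate central limit theorem, since the integrand is bounded in $L^2$.
By (\ref{close}), $\langle\eta,\xi_1-\xi_2\rangle=0$. The choice $\eta=\xi_1-\xi_2$ gives $\xi_1=\xi_2$.
In view of (\ref{xi}), condition (E) holds with $t_i=\sqrt{V_i}$.
\end{proof}

\subsection{The case that the exponential family is non-commutative}\label{sB3}

The geometric mean of positive definite matrices is $A\#B:=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$.
It is multiplicative under tensor products, and $G=A\#B$ solves $GA^{-1}G=B$.
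It also satisfies $A\#B\le(xA+x^{-1}B)/2$ for all $x>0$. Hence every $S\ge0$ satisfies
\begin{equation}\label{gm}
\Tr(A\#B)S\le\sqrt{\Tr AS\cdot\Tr BS}.
\end{equation}

\begin{lem}\label{mean}
For all $p_1,p_2\in(0,1]$,
\begin{equation}\label{meanb}
\frac{p_1+p_2}2\liminf_n\frac{\delta_n}n\ge
\Tr\rho\Bigl(\log(\sigma_1^{p_1}\#\sigma_2^{p_2})-\frac{p_1\log\sigma_1+p_2\log\sigma_2}2\Bigr).
\end{equation}
\end{lem}

\begin{proof}
Put $h:=-\Tr\rho\log\rho$ and fix $\varepsilon>0$.
The range $\mathcal T_n$ of $\{\rho^{\otimes n}\ge e^{-n(h+\varepsilon)}\}$ has dimension at most $e^{n(h+\varepsilon)}$, and its probability under $\rho^{\otimes n}$ tends to one.
The span $\mathcal A_n$ of the operators $g^{\otimes n}$, for all matrices $g$, is a unital $*$-algebra of dimension at most $(n+1)^{d^2}$.
As in \cite{JHHH}, let $\Pi_n$ be the projection onto the span of $\mathcal A_n\mathcal T_n$.
It commutes with $\mathcal A_n$, and its rank is at most $e^{n(h+\varepsilon)+o(n)}$.

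Let $T_n$ attain $\delta_n$, and put $S_n:=\Pi_n(I-T_n)\Pi_n$.
Since $\Pi_n$ commutes with all three states, $\Tr\rho^{\otimes n}S_n\ge1-\alpha-o(1)$, and (\ref{second}) gives
\[
\log\Tr\sigma_i^{\otimes n}S_n\le\log\beta_{T_n}(\sigma_i^{\otimes n})\le n(h+\Tr\rho\log\sigma_i)+\delta_n+o(n).
\]
H\"older's inequality in an eigenbasis of $\sigma_i^{\otimes n}$ yields
\begin{align*}
\log\Tr(\sigma_i^{p_i})^{\otimes n}S_n
&\le(1-p_i)\log\Tr S_n+p_i\log\Tr\sigma_i^{\otimes n}S_n\\
&\le n(h+\varepsilon+p_i\Tr\rho\log\sigma_i)+p_i\delta_n+o(n).
\end{align*}
Put $G:=\sigma_1^{p_1}\#\sigma_2^{p_2}$.
By (\ref{gm}), the average of these two bounds is an upper bound on $\log\Tr G^{\otimes n}S_n$.
By (\ref{strong}), the same quantity is at least $n(h+\Tr\rho\log G)-o(n)$.
We compare the two and let $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB} (c)]
For small self-adjoint $X,Y$, the matrix $Z:=\log(e^X\#e^Y)$ is analytic in $(X,Y)$ and satisfies $e^Ze^{-X}e^Z=e^Y$.
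The symmetric Baker-Campbell-Hausdorff formula gives
\[
Y=2Z-X+\tfrac16[X,[X,Z]]+\tfrac16[Z,[Z,X]]+O_4,
\]
where $O_4$ denotes terms of order at least four. Solving for $Z$, we find
\begin{equation}\label{bch}
\log(e^X\#e^Y)=\frac{X+Y}2-\frac1{48}[X-Y,[X,Y]]+O_4 .
\end{equation}
The constants $\psi_i$ in (\ref{E}) cancel on the right hand side of (\ref{meanb}).
We may therefore take $X=p_1(\log\rho+t_1H)$ and $Y=p_2(\log\rho+t_2H)$, for which $[X,Y]=p_1p_2(t_1-t_2)[H,\log\rho]$.
Since $\Tr\rho[\log\rho,A]=0$ for every $A$, the right hand side of (\ref{meanb}) equals
\begin{equation}\label{cubic}
\frac\kappa{48}\,p_1p_2(t_2-t_1)(p_1t_1-p_2t_2)+O\bigl((p_1+p_2)^4\bigr).
\end{equation}
Here, in an eigenbasis of $\rho$ with eigenvalues $\lambda_a$,
\[
\kappa:=\Tr\rho[H,[H,\log\rho]]=\sum_{a,b}|H_{ab}|^2(\lambda_a-\lambda_b)(\log\lambda_a-\log\lambda_b),
\]
which is positive because $[\rho,H]\ne0$.
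Since $\sigma_1\ne\sigma_2$, we may assume $t_1<t_2$.
Then (\ref{cubic}) is positive for $p_2=p_1t_1/(2t_2)$ and small $p_1$.
\end{proof}

For $p_1=p_2$ the leading term of (\ref{cubic}) is negative. This is why the argument needs two different powers.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hypothesis testing against a curve of alternatives}\label{sC}

For a curve of alternatives, the leading loss can be determined exactly.
Let $\cH$ be separable again, and consider the problem
\[
H_0:\theta=0\quad\text{vs.}\quad H_1:\theta\in(0,R]\quad\text{with }\{\rho_\theta^{\otimes n}\}.\eqno{(\textrm{H-C})}
\]
Following Hodges and Lehmann \cite{HL}, we assess a test with fixed level by the exponent
\[
e_T(\theta):=-\frac1n\log\beta_T(\rho_\theta^{\otimes n}).
\]
We say that the curve satisfies \textbf{condition (P)} with constants $J,K\ge0$ if there is a holomorphic map $\Psi$ from a neighborhood of $\{|z|\le R\}$ to the Hilbert-Schmidt operators such that
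\begin{gather*}
\Psi(\theta)\Psi(\theta)^*=\rho_\theta\qquad(0\le\theta\le R),\\
\log\|\Psi(z)\|_2^2\le\frac J2(\im z)^2+K|z|^3\qquad(|z|\le R).
\end{gather*}

\begin{thm}\label{thmC}
There is an absolute constant $C$ with the following property.
If {\rm(P)} holds, then for every $n$, every test $T$ with level $\alpha$ for $(\mathrm{H}\textrm{-}\mathrm{C})$ and every $r\in(0,R)$,
\begin{equation}\label{sum}
\int_r^R\Bigl(1-\frac{\theta^4}{R^4}\Bigr)\frac{e_T(\theta)}{\theta^2}\frac{d\theta}\theta
\le\frac J2\log\frac Rr+C\Bigl(J+KR+\frac1{nr^2}\log\frac1{1-\alpha}\Bigr).
\end{equation}
\end{thm}

The weight $(1-\theta^4/R^4)\,d\theta/\theta$ gives an interval $[x,y]\subset(0,R]$ mass at least $\log(y/x)-1/4$.
Thus (\ref{sum}) bounds the average of $e_T(\theta)/\theta^2$ over many scales by about $J/2$.

Now let $\rho_\theta$ be a real analytic family of faithful states in finite dimension, defined near $\theta=0$, with derivative $\rho'\ne0$ at $0$.
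In an eigenbasis of $\rho_0$, the SLD and Kubo-Mori Fisher informations are
\[
J^S:=\sum_{a,b}\frac{2|\rho'_{ab}|^2}{\lambda_a+\lambda_b},\qquad
J^{KM}:=\sum_{a,b}|\rho'_{ab}|^2\frac{\log\lambda_a-\log\lambda_b}{\lambda_a-\lambda_b},
\]
where the last quotient means $1/\lambda_a$ if $\lambda_a=\lambda_b$.
We have $J^S\le J^{KM}$, with equality exactly when $[\rho_0,\rho']=0$.
If the test may depend on $\theta$, the best exponent is the relative entropy, which is $J^{KM}\theta^2/2+O(\theta^3)$.
A single sequence of tests achieves only the following.

\begin{prp}\label{local}
For such a family and every level $\alpha$,
\[
\max_{\{T_n\}}\ \liminf_{\theta\downarrow0}\ \liminf_{n\to\infty}\frac{e_{T_n}(\theta)}{\theta^2}=\frac{J^S}2,
\]
where $\{T_n\}$ runs over all sequences of tests with level $\alpha$ for $\rho_0^{\otimes n}$.
\end{prp}

Theorem \ref{thmC} rests on the next lemma. It is a variant of Carleman's formula \cite{Lev} and is proved in the appendix.

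\begin{lem}\label{sub}
Let $J,K\ge0$, and let $u$ be subharmonic in a neighborhood of $\{|z|\le R\}$, with $u(0)>-\infty$ and $u(z)\le\frac J2(\re z)^2+K|z|^3$ for $|z|\le R$.
Assume that $e(\theta):=\frac J2\theta^2-u(\theta)$ is non-negative on $[0,R]$. Then, for $0<r<R$ and an absolute constant $C$,
\[
\int_r^R\Bigl(1-\frac{\theta^4}{R^4}\Bigr)\frac{e(\theta)}{\theta^3}\,d\theta
\le\frac J2\log\frac Rr+C\Bigl(J+KR+\frac{e(0)}{r^2}\Bigr).
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thmC}]
The logarithm of the norm of a holomorphic map is subharmonic. Hence so is
\[
u(z):=\frac1n\log\bigl\|(I-T)^{1/2}\Psi(z)^{\otimes n}\bigr\|_2^2+\frac J2\re(z^2).
\]
Condition (P) gives $u(z)\le\frac J2(\re z)^2+K|z|^3$ and $u(\theta)=\frac J2\theta^2-e_T(\theta)$.
The level condition gives $e_T(0)\le\frac1n\log\frac1{1-\alpha}$. Lemma \ref{sub} now yields (\ref{sum}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
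Let $L$ be the symmetric logarithmic derivative, so that $\rho'=(L\rho_0+\rho_0L)/2$, $\Tr\rho_0L=0$ and $\Tr\rho_0L^2=\Tr\rho'L=J^S$.
We use Uhlmann's purification \cite{Uhl},
\[
\Psi(z):=G(z)\rho_0^{1/2},\qquad G(z):=\rho_0^{-1/2}(\rho_0^{1/2}\rho_z\rho_0^{1/2})^{1/2}\rho_0^{-1/2},
\]
which is holomorphic near $0$.
For real $\theta$, the matrix $G(\theta)$ is self-adjoint and $G(\theta)\rho_0G(\theta)=\rho_\theta$.
Hence $G(z)=I+zL/2+z^2G_2+O(|z|^3)$ with $G_2$ self-adjoint, and
\[
\|\Psi(z)\|_2^2=1+\frac{J^S}4|z|^2+2\re(z^2)\Tr\rho_0G_2+O(|z|^3).
\]
This equals one for real $z$. It is therefore $1+\frac{J^S}2(\im z)^2+O(|z|^3)$, and (P) holds with $J=J^S$ and suitable $R,K$.

Put $\underline e(\theta):=\liminf_ne_{T_n}(\theta)$.
By Fatou's lemma, (\ref{sum}) holds for $\underline e$ without the term containing $n$.
If $\underline e(\theta)\ge\lambda\theta^2$ for all small $\theta>0$, then letting $r\downarrow0$ gives $\lambda\le J^S/2$.

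For attainment, measure $L$ on each copy and reject $H_0$ when the sum of the outcomes exceeds $\sqrt{nJ^S/\alpha}$.
This test has level $\alpha$ by Chebyshev's inequality.
By Markov's inequality, its type II error is at most $e^{\theta\sqrt{nJ^S/\alpha}}(\Tr\rho_\theta e^{-\theta L})^n$.
Finally, $\Tr\rho_\theta e^{-\theta L}=1-J^S\theta^2/2+O(\theta^3)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hypothesis testing for quantum Gaussian states}\label{sG}

With the coherent vectors $|\xi)\in L^2(\R)$, the quantum Gaussian state with mean parameter $\theta\in\C$ and number parameter $N>0$ is the faithful state
\[
\rho_{\theta,N}=\frac1{\pi N}\int_\C|\xi)(\xi|\,e^{-|\theta-\xi|^2/N}d\xi .
\]
We recall three facts from \cite[Section 2]{KH}.
A unitary mean shift operator adds any given constant to $\theta$.
A unitary concentrating operator, independent of $\theta$ and $N$, maps $\rho_{\theta,N}^{\otimes n}$ to $\rho_{\sqrt n\theta,N}\otimes\rho_{0,N}^{\otimes(n-1)}$.
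The number measurement has the distribution
\begin{equation}\label{count}
\langle k|\rho_{\theta,N}|k\rangle=\frac{N^k}{(N+1)^{k+1}}\,e^{-\frac{|\theta|^2}{N+1}}L_k\Bigl(-\frac{|\theta|^2}{N(N+1)}\Bigr),
\end{equation}
where $L_k$ is the Laguerre polynomial. Its mean is $|\theta|^2+N$ and its variance is $N(N+1)+|\theta|^2(2N+1)$.

\subsection{The case that the null hypothesis is simple: $\chi^2$ test}

\begin{prp}\label{chi}
Let $n\ge1$. Consider testing $\rho_{\theta_0,N_0}^{\otimes n}$ against a set of at least two other states of the form $\rho_{\theta,N}^{\otimes n}$.
UMP tests exist at all levels if and only if all alternatives have $\theta=\theta_0$ and the same sign of $N-N_0$.
\end{prp}

\begin{proof}
We may assume $\theta_0=0$.
If all alternatives have $\theta=0$, the states form a classical exponential family in the total count.
UMP tests then exist when the sign is constant; for $N>N_0$ they are the quantum $\chi^2$ tests of \cite{KH}.
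If both signs occur, a UMP test would have to reject all large total counts and also accept them, which is impossible.

Now suppose that UMP tests exist at all levels and that an alternative $(\theta_1,N_1)$ has $\theta_1\ne0$. Let $(\theta_2,N_2)$ be another alternative.
After concentration, the subspace $\mathcal V:=L^2(\R)\otimes|0\rangle^{\otimes(n-1)}$ reduces the three states.
They act on it as positive multiples of $\rho_{0,N_0}$ and $\rho_{\sqrt n\theta_i,N_i}$.
This action is irreducible, because $\rho_{0,N_0}$ is diagonal with distinct eigenvalues and
\[
\langle0|\rho_{\theta,N}|k\rangle=\frac{e^{-|\theta|^2/(N+1)}\,\bar\theta^k}{(N+1)^{k+1}\sqrt{k!}}\ne0\qquad(\theta\ne0).
\]
In the decomposition of Theorem \ref{thmA}, choose a block whose projection $\Pi_j$ does not vanish on $\mathcal V$.
The kernel of $\Pi_j$ in $\mathcal V$ is invariant under the three states, so it is zero.
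By (\ref{mlr1}), a non-trivial linear combination $M$ of the three states satisfies $\Pi_jM=0$.
Since $M\mathcal V\subset\mathcal V$, the operator $M$ vanishes on $\mathcal V$.
However, distinct quantum Gaussian states are linearly independent, because their functions $\xi\mapsto(\xi|\rho_{\theta,N}|\xi)/\pi$ are distinct Gaussian densities.
This is a contradiction.
\end{proof}

\subsection{The case that the mean parameter is tested}

Fix $n\ge1$, $N>0$ and $R_0\ge0$, and consider the problem
\[
H_0:\theta\in\Theta_0\quad\text{vs.}\quad H_1:\theta\in\Theta_1\quad\text{with }\{\rho_{\theta,N}^{\otimes n}\},\eqno{(\textrm{H-G})}
\]
where $0\in\Theta_0\subset\{|\theta|\le R_0\}$ and $\Theta_1$ contains the real half-line $(R_0,\infty)$.
This covers the problem (H-1) of \cite{KH}, which tests $|\theta|\le R_0$ against $|\theta|>R_0$.
It also covers the version with known phase, $[0,R_0]$ against $(R_0,\infty)$, whose classical analogue has a UMP test.

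\begin{thm}\label{thmG}
For the problem $(\mathrm{H}\textrm{-}\mathrm{G})$ and every level $\alpha$,
\begin{align}
\max_T\ \liminf_{\theta\to+\infty}\frac{-\log\beta_T(\rho_{\theta,N}^{\otimes n})}{n\theta^2}&=\frac1{N+1/2},\label{G1}\\
\liminf_{\theta\to+\infty}\frac{-\log\beta^*(\rho_{\theta,N}^{\otimes n})}{n\theta^2}&\ge\log\Bigl(1+\frac1N\Bigr),\label{G2}
\end{align}
where $T$ runs over the tests with level $\alpha$.
\end{thm}

Since $\log(1+1/N)>1/(N+1/2)$, the following is immediate.

\begin{prp}
The problem $(\mathrm{H}\textrm{-}\mathrm{G})$ has no UMP test, for any $n\ge1$, $N>0$, $R_0\ge0$ and $\alpha\in(0,1)$.
For every test $T$ with level $\alpha$, the ratio $\beta_T/\beta^*$ is unbounded on $\Theta_1$.
\end{prp}

\begin{proof}[Proof of Theorem \ref{thmG}]
Put $\nu:=N+1/2$, and let $Q$ be multiplication by $x$. For real $\theta$, the integral kernel of $\rho_{\theta,N}$ is
\[
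\frac1{\sqrt{2\pi\nu}}\exp\Bigl(-\frac1{2\nu}\Bigl(\frac{x+y}2-\sqrt2\theta\Bigr)^2-\frac\nu2(x-y)^2\Bigr).
\]
Hence the entire map
\[
\Psi(z):=\exp\Bigl(\frac{zQ}{\sqrt2\,\nu}-\frac{z^2}{2\nu}\Bigr)\rho_{0,N}^{1/2}
\]
satisfies $\Psi(\theta)\Psi(\theta)^*=\rho_{\theta,N}$.
Under $\rho_{0,N}$, the observable $Q$ is centered normal with variance $\nu$, so $\log\|\Psi(z)\|_2^2=(\im z)^2/\nu$.
Thus (P) holds with $J=2/\nu$, $K=0$ and every $R$.
If $e_T(\theta)\ge\lambda\theta^2$ for all large $\theta$, then (\ref{sum}) with $r=1$ and $R\to\infty$ gives $\lambda\le1/\nu$.

For attainment, concentrate and measure $Q$ on the first mode, which is the homodyne measurement.
The outcome is normal with mean $\sqrt{2n}\re\theta$ and variance $\nu$.
Rejecting above $\sqrt{2n}R_0+\sqrt\nu\,\Phi^{-1}(1-\alpha)$ has level $\alpha$, and gives $-\log\beta_T\sim n\theta^2/\nu$. This proves (\ref{G1}).

For (\ref{G2}), fix $\varepsilon\in(0,1)$ and a large $\theta>0$.
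Concentrate, shift the first mode by $-\sqrt n\theta$, and perform the number measurement on it.
Accept $H_0$ when the count is at least $k:=\lceil(1-\varepsilon)n\theta^2\rceil$.
Under every null state, the count has mean at least $n(\theta-R_0)^2$ and variance $O(\theta^2)$, uniformly.
By Chebyshev's inequality, the test has level $\alpha$ for large $\theta$.
Its type II error at $\theta$ is $(N/(N+1))^k$ by (\ref{count}). We finally let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Comparison between the homodyne measurement and the number measurement}

The UMP min-max test of \cite{KH} for (H-1) accepts only finitely many counts of the concentrated mode.
By (\ref{count}), its exponent in the sense of (\ref{G1}) is $1/(N+1)$. Hence we have three values,
\[
\frac1{N+1}<\frac1{N+1/2}<\log\Bigl(1+\frac1N\Bigr).
\]
The first is achieved by the number measurement when the phase is unknown.
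The second is achieved by the homodyne measurement, and is the limit for all tests when only the phase is known.
The third is achieved by the shifted number measurement when the alternative is known completely.
For the value $N=1/9$ used in the numerical comparison of \cite{KH}, they are $0.90$, $1.64$ and $2.30$.
As $N\to0$, the ratio of the third value to the second diverges.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

For a simple faithful null hypothesis, we have characterized the families with UMP tests at all levels and constructed the tests (Theorem \ref{thmA}).
Such families can be non-commutative, even for any prescribed finite range of sample sizes.
However, for faithful states in finite dimension and at least two alternatives, only commutative exponential families have UMP tests for infinitely many sample sizes (Proposition \ref{pf}).
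Theorems \ref{thmB} and \ref{thmC} quantify the failure.
For the mean parameter of quantum Gaussian states with known $N>0$, the min-max optimality in \cite{KH} can never be strengthened to uniform optimality, even up to a constant factor in the type II error.

We have not treated existence conditions for UMP unbiased tests, or for general composite null hypotheses with disturbance parameters.
The exact growth rate of $\delta_n$ in Theorem \ref{thmB} (c) also remains open.

\appendix

\section{Appendix}

\subsection{Proof of Lemma \ref{curve}}

For $\alpha\in[0,1]$, let $\pi_k(\alpha)$ and $\bar\pi(\alpha)$ be the maxima of $\Tr\sigma_kT$ and $\Tr\bar\sigma T$ over the tests with $\Tr\rho T\le\alpha$.
These functions are concave and non-decreasing.
Let $T^\alpha$ be a UMP test with $\Tr\rho T^\alpha=\alpha$, where $T^0=0$ and $T^1=I$.
It attains every $\pi_k(\alpha)$, so $\bar\pi=\sum_k2^{-k}\pi_k$.
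Since difference quotients are monotone, the one-sided derivatives of this sum can be taken term by term.

For $0<\alpha<1$, let $\Gamma_\alpha$ be the segment joining the sequences $(\pi_k'(\alpha+))_k$ and $(\pi_k'(\alpha-))_k$.
Let $\Gamma_1$ be the segment joining $0$ and $(\pi_k'(1-))_k$.
Let $\Gamma_0:=\{(\pi_k'(0+)+x)_k\mid x\ge0\}$ if $\bar\pi'(0+)<\infty$, and $\Gamma_0:=\emptyset$ otherwise.
By concavity, $\Gamma:=\bigcup_\alpha\Gamma_\alpha$ is totally ordered in the coordinatewise order.
Hence the map $c\mapsto\sum_k2^{-k}c_k$ is injective on $\Gamma$.
It sends $\Gamma_\alpha$ onto the set of non-negative supergradients of $\bar\pi$ at $\alpha$.
Every $s\ge0$ is a supergradient at $\alpha=\Tr\rho\{X(s)>0\}$.
Thus the map is a bijection onto $[0,\infty)$, and we define $c(s)$ as its inverse.
Each $c_k$ is non-decreasing, and is therefore Lipschitz with constant $2^k$.

If $c(s)\in\Gamma_\alpha$, then $c_k(s)$ is a supergradient of $\pi_k$ at $\alpha$. Any test $T$ with $\Tr\rho T=\alpha'$ then satisfies
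\[
\Tr X_k(s)T\le\pi_k(\alpha')-c_k(s)\alpha'\le\pi_k(\alpha)-c_k(s)\alpha=\Tr X_k(s)T^\alpha .
\]
So one test maximizes all terms of $\Tr X(s)T=\sum_k2^{-k}\Tr X_k(s)T$ simultaneously.
Consequently, every maximizer of the sum maximizes each term. \qed

\subsection{Proof of Lemma \ref{sub}}

Put $s:=r^2$, $b:=R^2$ and $M:=J+KR$, so that $u(z)\le M|z|^2$.
Define $U(w):=u(\sqrt w)$ on the half disc $\{|w|\le b,\ \im w\ge0\}$, with $\sqrt w$ in the first quadrant.
This function is upper semicontinuous, and subharmonic in the interior. On the boundary,
\[
U(t)=\frac J2t-e(\sqrt t),\qquad U(-t)\le Kt^{3/2}\qquad(0\le t\le b),
\]
and $U\le Mb$ on the arc.
Seen from $w$, the harmonic measure of the arc is $\frac2\pi\arg\frac{b+w}{b-w}\le\frac{4|w|}{\pi b}$. Its density on the diameter is
\[
p(w,t)=\frac{\im w}\pi\Bigl(\frac1{|t-w|^2}-\frac{b^2}{|b^2-tw|^2}\Bigr).
\]
With $g(x):=\log|(1+x)/(1-x)|$, direct integration gives, for $0<t<b$ and $t\ne s$,
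\[
q(t):=\int_0^\pi p(se^{i\phi},\pm t)\,d\phi=\frac{g(s/t)-g(st/b^2)}{\pi t}\ge0 .
\]
We bound $U$ by the Poisson integral of its boundary values and obtain
\[
\int_0^\pi U(se^{i\phi})\,d\phi\le\int_0^b\Bigl(\frac J2t-e(\sqrt t)+Kt^{3/2}\Bigr)q(t)\,dt+4Ms .
\]
On the other hand, the sub-mean inequality on $|z|=r$, together with $u\le Ms$ on the other three quadrants, gives
\[
-2\pi e(0)=2\pi u(0)\le\frac12\int_0^\pi U(se^{i\phi})\,d\phi+\frac{3\pi}2Ms .
\]
Combining the two inequalities, we get
\begin{equation}\label{comb}
\int_0^be(\sqrt t)q(t)\,dt\le\int_0^b\Bigl(\frac J2t+Kt^{3/2}\Bigr)q(t)\,dt+(4+3\pi)Ms+4\pi e(0).
\end{equation}

We have $q(t)\le g(t/s)/(\pi t)$, where $g$ is locally integrable and $g(x)=2/x+O(x^{-3})$ as $x\to\infty$.
Hence, with an absolute constant $C'$,
\[
\int_0^btq(t)\,dt\le\frac{2s}\pi\log\frac bs+C's,\qquad\int_0^bt^{3/2}q(t)\,dt\le C'sR .
\]
Since $g'\ge2$ on $(0,1)$, we also have $q(t)\ge\frac{2s}\pi(t^{-2}-b^{-2})$ for $s<t<b$.
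As $e\ge0$, the substitution $t=\theta^2$ shows that the left hand side of (\ref{comb}) is at least
\[
\frac{4s}\pi\int_r^R\Bigl(1-\frac{\theta^4}{R^4}\Bigr)\frac{e(\theta)}{\theta^3}\,d\theta .
\]
Dividing (\ref{comb}) by $4s/\pi$ and using $\log(b/s)=2\log(R/r)$ completes the proof. \qed

\end{document}
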